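# Average Loss in Walkable Stationary Worlds: Universal Learning Is Possible with Polynomial Growth and Impossible with Exponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning on one trajectory usually need recurring states, smoothness, or a restricted model class. This paper replaces these assumptions with statistical homogeneity. In a *stationary world*, each step applies one of finitely many invertible, measure-preserving moves to the state. The agent observes its moves and can make any of them deliberately. All rewards, and the transition probabilities of its remaining actions, are arbitrary measurable functions of the state.

We give a single learner whose average loss tends to zero almost surely whenever the moves generate a group of polynomial growth, such as a grid of any dimension. This includes worlds in which nothing can be learned along the optimal trajectory. In contrast, over every group of exponential growth, every learner has average loss bounded away from zero in some world. The results are asymptotic, and they do not settle every group of intermediate growth.

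## 1. Introduction

An agent in a large environment may never see the same situation twice. Consider an unbounded landscape whose terrain, winds and rewards are drawn from an unknown translation-invariant law. No place is special, so experience in one place should be useful elsewhere. Is that enough to learn to act optimally?

For passive learning, the corresponding answer is yes. Stone (1977) showed that one rule can learn any measurable target from independent data. Ornstein (1978) and Algoet (1994) developed universal methods for stationary processes. Results for reinforcement learning assume more. Strehl and Littman (2005) analyzed Model-based Interval Estimation in finite Markov decision processes (MDPs), introduced the *average loss* metric, and named continuous state spaces as a next goal. Guarantees for such spaces typically require continuity (Kakade et al., 2003; Pazis & Parr, 2013; Kara et al., 2023). Guarantees for general environments typically require a countable or compact class (Ryabko & Hutter, 2008; Lattimore et al., 2013) or finite memory (Farias et al., 2010).

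Control adds an obstacle that passive learning lacks. Optimal behavior can carry the agent into ever rarer situations, about which its experience says nothing. A learner must spend some steps staying in typical surroundings, and average loss permits a vanishing fraction of such steps. We show that the geometry of the environment decides whether that is enough. For stationary worlds, in which the agent can walk and observes its moves, we prove the following.

- One learner has average loss tending to zero almost surely in every world of **polynomial growth**. It is told neither the dynamics, the rewards, the state distribution nor the geometry (Proposition 2). A variant comes within any given $\epsilon$ of the optimal expected long-run reward (Proposition 3).
- For every geometry of **exponential growth**, every learner has average loss bounded away from zero in some world, even if only the rewards are unknown (Proposition 4).

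We know of no earlier universal consistency theorem for this setting. We claim neither a convergence rate nor computational efficiency.

## 2. Notation

Let $F$ be a finite set of *moves*, containing a null move $e$ and an inverse $f^{-1}$ for each $f\in F$. A *geometry* is a group $G$ generated by $F$, with this identity and these inverses. Write $|g|$ for word length, $\operatorname{dist}(g,h)=|g^{-1}h|$, and $B(r)=\{g:|g|\le r\}$. The growth of $G$ is *polynomial* if $|B(r)|$ is bounded by a polynomial. It is *exponential* if $|B(r)|\ge\lambda^r$ for some $\lambda>1$ and all integers $r\ge 0$.

The finite action set $A$ contains $F$ and at least one further action. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The state space $S$ is the set of infinite bit strings, into which any standard Borel space can be coded.

**Definition 1** *A **stationary world** over $G$ consists of*

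1. *a measurable right action $s\mapsto sg$ of $G$ on $S$;*
2. *a probability measure $m$ on $S$ that is preserved by this action;*
3. *a measurable kernel $P(\cdot\mid s,a)$ giving the joint law of a reward in $[0,1]$ and a move in $F$, such that each action $a\in F$ always produces the move $a$.*

The run starts at $s_1\sim m$. At time $t$ the agent sees $s_t$, chooses $a_t$, and observes a reward $r_t$ and a move $g_t$. Its *position* is $w_t=g_1\cdots g_t$, and the next state is $s_{t+1}=s_1w_t$. Taking actions from $F$ is called *walking*. A learner knows $F$, $A$ and $\gamma$, and may randomize.

In the landscape example, $G=\mathbb Z^d$ and the state is the landscape as seen from the agent. Another example is a torus on which the moves are rotations and the rewards are discontinuous.

Let $V^*$ and $Q^*$ be the optimal discounted value functions. The *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,H]$, and $\Delta_t=\Delta(s_t,a_t)$.

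## 3. Performance Metrics

Kakade (2003) measures a learner by its *sample complexity of exploration*. This is the number of times at which the learner's own expected discounted return is more than $\epsilon$ below $V^*(s_t)$. The following weaker metric uses the rewards actually received.

**Definition 2** (Strehl & Littman, 2005) *The **average loss** over $T$ steps is*
$$l_T=\frac1T\sum_{t=1}^T\Big(V^*(s_t)-\sum_{i=t}^T\gamma^{i-t}r_i\Big).$$

We call a learner *consistent* in a world if $l_T\to0$ almost surely. This is closely related to the weak asymptotic optimality of Lattimore and Hutter (2011).

The closest earlier universal results concern states that the learner cannot influence. Building on Hanneke (2021), Blanchard, Hanneke and Jaillet (2023) characterized the context processes on which contextual bandits with finitely many actions can be learned for all rewards. For every countable measurable partition, the process must visit only $o(T)$ cells in $T$ steps. Section 4 shows that optimal behavior can violate this condition even in the plane.

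The first lemma is the martingale decomposition of Strehl and Littman, applied to $V^*$.

**Lemma 1** *For any learner, $l_T-\frac HT\sum_{t\le T}\Delta_t\to0$ almost surely.*

**Proof:** The variables $M_i=Q^*(s_i,a_i)-r_i-\gamma V^*(s_{i+1})$ are bounded martingale differences. The $t$th term of Definition 2 telescopes to
$$\sum_{i=t}^T\gamma^{i-t}(\Delta_i+M_i)+\gamma^{T+1-t}V^*(s_{T+1}).$$
Summing gives $Tl_T=H\sum_{i\le T}(\Delta_i+M_i)+O(1)$. By Azuma's inequality and the Borel–Cantelli lemma, $\sum_{i\le T}M_i=o(T)$ almost surely. ∎

## 4. Average Loss & Sample Complexity

This section shows that sample complexity is too strict for stationary worlds. It also shows that a consistent learner must sometimes leave the optimal route, even when it knows that route.

### 4.1. Guessing Worlds

Fix a measure-preserving action, a measurable direction $f:S\to F$, a countable measurable partition of $S$ into *cells*, and an action $a^\circ\notin F$. At state $s$, two actions *advance*: the walking action $f(s)$, and $a^\circ$, which also produces the move $f(s)$. Each cell has a hidden bit that says which of the two pays reward 1. All other actions pay 0, and any remaining non-walking actions produce the null move.

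We call this a *guessing world*. It has $V^*\equiv H$ and $\Delta_t=1-r_t$. As in Hanneke (2021), we draw the hidden bits independently and uniformly.

**Lemma 2** *Let $n_T$ be the number of cells from which a learner has advanced by time $T$. For almost every choice of the bits, almost surely, at least $n_T/2-o(T)$ of its advancing steps are unpaid.*

**Proof:** A cell's bit has no effect on the history before the first advance from that cell. That advance is therefore unpaid with conditional probability $1/2$. Apply Azuma's inequality, the Borel–Cantelli lemma and Fubini's theorem. ∎

### 4.2. An Example in the Plane

**Proposition 1** *There is a family of guessing worlds over $\mathbb Z^2$ in which, for any learner and almost every choice of the bits, the following hold almost surely.*

*(a) If the learner always advances, then $\liminf l_T\ge H/2$.*

*(b) The learner's sample complexity is infinite for every $\epsilon<1/2$.*

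**Proof:** States are pairs $(x,y)$ of 2-adic integers under Haar measure, and $\mathbb Z^2$ acts by addition. Advancing adds 1 to the coordinate with the smaller 2-adic valuation, and to $x$ in a tie. Let $k$ be the larger valuation, which is finite outside an invariant null set. Let $\sigma$ be the sum of the least nonnegative residues of $x$ and $y$ modulo $2^{k+1}$. The cells are the level sets of $(k,\sigma)$.

Advancing never decreases $k$. If it leaves $k$ unchanged, the incremented residue has not wrapped around to zero, so $\sigma$ increases. Consecutive advances thus start from distinct cells. Lemmas 1 and 2 give (a).

For (b), call a step *poor* if the learner chooses the paying action with conditional probability at most $1/2$. Each poor step counts toward the sample complexity. Any $n$ consecutive steps are all either paid or poor with conditional probability at least $2^{-n}$.

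If only finitely many steps are poor, there are therefore arbitrarily long runs of advances, and infinitely many cells are entered. But over the random bits, the first step in a new cell is poor with conditional probability at least $1/2$. Hence there are infinitely many poor steps almost surely. ∎

Part (a) also shows that the ability to walk cannot simply be dropped from Definition 1.

## 5. Audited Plan Search

The learner, Audited Plan Search (APS), tries plans from a countable list. Each plan passes through waypoints chosen independently of the world, which keeps its surroundings typical. The learner estimates each plan's loss by occasional local experiments and abandons plans that do badly.

### 5.1. Geometries of Polynomial Growth

Let $G$ have polynomial growth. We use three classical facts.

**(G1)** $G$ has a nilpotent subgroup of finite index (Gromov, 1981). For some integer $D\ge0$, the ratio $|B(r)|/r^D$ has a finite positive limit (Pansu, 1983).

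In that subgroup, choose $x_1,\dots,x_d$ projecting to a basis of its abelianization modulo torsion. A subgroup of a finitely generated nilpotent group has finite index if its image in the abelianization does. So the $x_i$ generate a nilpotent subgroup $N$ of finite index in $G$. There is a homomorphism $\chi:N\to\mathbb Z^d$ sending them to the standard basis.

Fix representatives $\Omega\ni e$ of the cosets $Nq$, and let $q_{\max}$ be their largest length. For $g=hq$ with $h\in N$ and $q\in\Omega$, put $[g]=h$ and $\chi(g)=\chi(h)$.

Let $N(r)=N\cap B(r)$. By (G1), these sets form a Følner sequence, and $a_1r^D\le|N(r)|\le a_2r^D$ for all $r\ge1$ and some constants $a_1,a_2>0$. The ergodic theorem of Tempelman (1972) therefore gives the second fact.

**(G2)** If $m'$ is $N$-invariant and ergodic and $Y\subseteq S$ is measurable, then for $m'$-almost every $s$, the fraction of $h\in N(r)$ with $sh\in Y$ tends to $m'(Y)$.

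For the third fact, consider the free nilpotent group of class $p$ on $d$ generators. Represent its generators as $\exp X_1,\dots,\exp X_d$ in the algebra of noncommutative polynomials truncated above degree $p$. Let $u^{(k)}$ be the degree-$k$ part of $u$, and let $\|\cdot\|$ sum the absolute values of coefficients.

**(G3)** An element $u$ of this group has word length $O(1+\max_{1\le k\le p}\|u^{(k)}\|^{1/k})$ (Guivarc'h, 1973).

A reader interested only in grids may take $G=N=\mathbb Z^d$, with $\chi$ the identity.

### 5.2. Plans

A *tree* of depth $L$ assigns an action to each sequence of fewer than $L$ moves. There are finitely many such trees. From a fixed initial state the moves determine all later states, so trees suffice for optimal control over $L$ steps.

**Definition 3** *A **plan** consists of integers $L,b\ge1$, an element $v\in N$, and a table assigning a tree of depth $L$ to each string of $b$ bits. It runs in blocks. In a block that begins at position $y$, it*

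1. *looks up the first $b$ bits of the state and follows that tree for $L$ steps;*
2. *draws $x$ uniformly from $\{e,x_1,\dots,x_d\}$ and walks to $yvx$.*

All walks use the lexicographically first shortest word for the required displacement.

A *candidate* is a geometry of polynomial growth, with one fixed choice of the data in Section 5.1, together with a plan. By (G1), these geometries are finitely presented, so there are countably many candidates. List them all, repeating entries if necessary, so that candidate $i$ has $q_{\max}\le i$.

A candidate computes positions by multiplying the observed moves in its own geometry. Its instructions can thus be carried out even when that geometry is wrong.

### 5.3. Audits

Because the agent can retrace its steps, it can use its surroundings as a simulator. The next lemma is a brute-force form of the local planning of Kearns et al. (2002).

**Lemma 3** *For each $\eta>0$ there is a procedure whose length is bounded independently of the world and which has the following property. Given an action $a$ at state $s$, it returns the agent to its current position and outputs $\hat\Delta\in[0,H]$ with $E|\hat\Delta-\Delta(s,a)|\le\eta$.*

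**Proof:** Run each of the $n_h$ trees of depth $h$ a total of $M$ times, walking back after every run. Let $\hat Q(a')$ be the best empirical mean discounted return among trees that begin with $a'$. Then
$$E\max_{a'}|\hat Q(a')-Q^*(s,a')|\le\gamma^hH+n_hH/\sqrt M.$$
Choose $h$ and then $M$ to make this at most $\eta/2$. Output $\max_{a'}\hat Q(a')-\hat Q(a)$. ∎

We call this procedure an *audit*. Choose $\eta_k\to0$ so slowly that an audit of accuracy $\eta_k$ takes at most $2^{k/4}$ steps. For small $k$, the audit may take no steps and output 0.

### 5.4. Combining Plans and Audits

Epoch $k=0,1,\dots$ consists of times $2^k,\dots,2^{k+1}-1$. Put $T_k=2^k$. During this epoch, APS makes *attempts* $(j,i,\kappa)$ in three nested loops:

- the *level* $j$ decreases from $k$ to 1;
- for each $j$, the candidate $i$ increases from 1 to $k$;
- for each $i$, the *scale* $\kappa$ decreases from $k-i-j$ to $\lceil7k/8\rceil$, if this range is nonempty.

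Attempt $(j,i,\kappa)$ uses the geometry and plan of candidate $i$.

1. **Relocate.** From the current position $w$, walk to a uniformly random element of $[w]N(2^\kappa)$. This takes at most $k+2^\kappa$ steps.
2. **Run the plan.** Start a score at 0. Before each step of the plan, with probability $T_k^{-1/2}$, audit the intended action at accuracy $\eta_k$ and add $T_k^{1/2}\hat\Delta$ to the score.
3. **Abandon** the attempt as soon as its score after $n$ plan steps exceeds $2^{-j}n+2^\kappa$.

If no attempts remain, APS repeats the null move. Whatever is in progress stops when the epoch ends.

## 6. Basic Properties of Plans

Throughout this section, $G$ has polynomial growth. We first show that good plans exist. We then show that relocation finds good starting points for them.

A measurable cost $c:S\times A\to[-H,H]$ is *avoidable* from an initial distribution if
$$\liminf_{n\to\infty}\ \inf_\pi\ \frac1nE^\pi\sum_{t\le n}c(s_t,a_t)\le0 .$$
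The gap $\Delta$ is avoidable from every distribution.

The next lemma says that a policy can nearly avoid such a cost without concentrating on ever rarer states. Its proof adapts the duality method of Kosygina et al. (2006) from stochastic homogenization, together with the sublinearity of cocycles studied by Boivin and Derriennic (1991).

**Lemma 4** *Let $c$ be avoidable from $m$ in a stationary world over $G$, and let $\epsilon>0$. There is a stationary randomized policy with an invariant probability measure $\mu\ll m$ under which its mean cost is less than $\epsilon$.*

**Proof:** Work in $L^2(S\times A)$, with measure $m$ on $S$ and counting measure on $A$. For $u\in L^2(m)$, define
$$\nabla u(s,g)=u(sg)-u(s),\qquad \mathcal Lu(s,a)=\sum_{f\in F}P(f\mid s,a)\nabla u(s,f).$$
Let $\mathcal C$ be the closure of the convex cone $\{\mathcal Lu+z: u\in L^2(m),\ z\ge0\}$.

Suppose that $c-\epsilon\notin\mathcal C$. Separation gives a function $\psi$ with $\langle\psi,c-\epsilon\rangle<0$ whose inner product with every element of $\mathcal C$ is nonnegative. Thus $\psi\ge0$, $\psi\neq0$, and $\langle\psi,\mathcal Lu\rangle=0$ for all $u$. Normalize $\psi$ to a probability density. Its state marginal is invariant under the policy $\pi(a\mid s)\propto\psi(s,a)$, and the mean cost is less than $\epsilon$.

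It remains to rule out $c-\epsilon\in\mathcal C$. In that case there are $u_j$ and $\xi_j\ge0$ with $\mathcal Lu_j\le c-\epsilon+\xi_j$ and $\|\xi_j\|_2\to0$. Applying this to the walking actions $f$ at $s$ and $f^{-1}$ at $sf$ gives
$$-H-\xi_j(sf,f^{-1})\le\nabla u_j(s,f)\le H+\xi_j(s,f).$$
The gradients are therefore bounded in $L^2$. By weak compactness and Mazur's lemma, we may pass to convex combinations for which $\nabla u_j(\cdot,f)$ converges in $L^2$ for every $f\in F$, while still $\xi_j\to0$.

Each $\nabla u_j(\cdot,g)$ is a sum of $|g|$ translates of these functions, so it also has a limit $\Phi(\cdot,g)$. Outside an invariant null set,
$$\Phi(s,gh)=\Phi(s,g)+\Phi(sg,h),\qquad|\Phi(s,g)|\le H|g|,$$
$$\sum_fP(f\mid s,a)\Phi(s,f)\le c(s,a)-\epsilon .$$
Hence $E\,\Phi(s_1,w_n)\le E\sum_{t\le n}c(s_t,a_t)-\epsilon n$ under any policy. Since $c$ is avoidable,
$$\int\max_{g\in B(n)}|\Phi(s,g)|\,dm\ge\epsilon n/2\quad\text{for infinitely many }n.\tag{1}$$

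Now fix $\theta\in(0,1)$. By (G1) and a packing argument, $B(n)$ is covered by at most $C_\theta$ balls of radius $\theta n$ centered in $B(n)$, where $C_\theta$ does not depend on $n$. Given $\eta>0$, choose $u=u_j$ with $\|\Phi(\cdot,f)-\nabla u(\cdot,f)\|_1\le\eta$ for all $f\in F$. Telescoping gives
$$\|\Phi(\cdot,g)\|_1\le2\|u\|_1+\eta|g|.$$
Within each covering ball, $\Phi(s,\cdot)$ differs from its value at the center by at most $H\theta n$. The left side of (1) is thus at most
$$C_\theta(2\|u\|_1+\eta n)+H\theta n.$$
Taking $\theta$ small, then $\eta$ small, and then $n$ large contradicts (1). ∎

To steer this policy toward fixed waypoints, we need its position to be nearly determined by its velocity. For grids this is immediate. In general it is a discrete form of a fact underlying Pansu's theorem; see also Cantrell and Furman (2017).

**Lemma 5** *For each $\epsilon>0$ there is $\theta\in(0,1)$ with the following property. Let $(w_t)$ and $(w'_t)$ be paths of $n\ge1/\theta$ moves from $e$. If $\|\chi(w_t)-\chi(w'_t)\|_1\le\theta n$ for all $t\le n$, then $\operatorname{dist}(w_n,w'_n)\le\epsilon n$.*

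**Proof:** The group $N$ is a quotient of the free nilpotent group of some class $p$ on $x_1,\dots,x_d$. The increments $[w_{t-1}]^{-1}[w_t]$ lie in a fixed finite subset of $N$. Fix a lift of each element of this subset. We obtain lifted paths $u_t=u_{t-1}b_t$ and $u'_t=u'_{t-1}b'_t$, whose degree-one parts are $\chi(w_t)$ and $\chi(w'_t)$.

The degree-$k$ parts of these paths and of their inverses are $O(n^k)$. For $k\ge2$,
$$u_t^{(k)}-u_{t-1}^{(k)}=u_{t-1}^{(k-1)}b_t^{(1)}+O(n^{k-2}).$$

Let $\delta_t=u_t-u'_t$. We show by induction on $k$ that $\|\delta_t^{(k)}\|=O(\theta n^k)$ for all $t\le n$. The case $k=1$ is the hypothesis. For $k\ge2$,
$$\delta_t^{(k)}=\sum_{i\le t}\delta_{i-1}^{(k-1)}b_i^{(1)}+\sum_{i\le t}u_{i-1}'^{(k-1)}\big(\delta_i^{(1)}-\delta_{i-1}^{(1)}\big)+O(n^{k-1}).$$
The first sum is $O(\theta n^k)$ by induction. So is the second, by summation by parts, because $u'^{(k-1)}$ has total variation $O(n^{k-1})$. So is the last term, because $\theta n\ge1$.

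It follows that $(u'_n)^{-1}u_n=1+(u'_n)^{-1}\delta_n$ has degree-$k$ part $O(\theta n^k)$ for each $k\ge1$. By (G3), $\operatorname{dist}(w_n,w'_n)=O(\theta^{1/p}n)$, with a constant independent of $\theta$ and $n$. ∎

**Lemma 6** *Let $m'$ be $N$-invariant and ergodic, let $c$ be avoidable from $m'$, and let $\alpha>0$. There is a plan that, from $m'$-almost every state, almost surely satisfies*
$$\limsup_n\frac1n\sum_{t\le n}c(s_t,a_t)<\alpha .$$

**Proof:** Put $\epsilon=\alpha/(6H)$ and take $\theta$ from Lemma 5.

*Recording the coset.* Form a world on $S\times\Omega$ in which $(s,q)$ has the kernel and cost of $sq$. Let $(s,q)g=(sh,q')$, where $qg=hq'$ with $h\in N$ and $q'\in\Omega$. This action preserves the product of $m'$ and the uniform measure. From $(s,e)$, the new world reproduces the original one from $s$. The cost remains avoidable, since $(s,e)$ is a bounded walk from $(s,q)$. Each increment of $\chi$ is now a bounded function of the current state and move.

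*Fixing a velocity.* Apply Lemma 4 to this world, obtaining $\pi$ and $\mu$. By the ergodic theorem for stationary Markov chains, from $\mu$-almost every state the average cost and the average increment of $\chi$ converge almost surely. Their limits depend only on the initial state, and the limiting cost has $\mu$-mean less than $\epsilon$. So there is a set $\Gamma$ with $\mu(\Gamma)>0$ on which the limiting cost is less than $\epsilon$ and any two limiting velocities differ by less than $\theta/2$.

By absolute continuity and the ergodicity of $m'$, the agent can walk from $(s,e)$ into $\Gamma$ for $m'$-almost every $s$. Let $\pi_s$ do so and then follow $\pi$. Fix one path $(w'_t)$ from $e$ whose limiting velocity is among those of $\Gamma$. Under $\pi_s$, almost surely, the hypothesis of Lemma 5 holds for all large $n$. Hence $\limsup\operatorname{dist}(w_n,w'_n)/n\le\epsilon$.

*Passing to a finite table.* For a tree $\tau$ of depth $L$, let
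$$J_L(s,\tau)=E^\tau_s\Big[\sum_{t\le L}c(s_t,a_t)+H\operatorname{dist}(w_L,[w'_L])\Big].$$
The first $L$ steps of $\pi_s$ are a mixture of trees, and $J_L/L$ is uniformly bounded. Two applications of the reverse Fatou lemma give
$$\int\min_\tau J_L(s,\tau)\,dm'\le3H\epsilon L$$
for all large $L$. Fix such an $L$ with $\epsilon L\ge|x_i|$ for every $i$, and put $v=[w'_L]$.

The first minimizing tree is a measurable function of $s$ with finitely many values. It therefore agrees with a function of finitely many bits outside a set of arbitrarily small measure. This yields a table whose mean value of $J_L$ is at most $4H\epsilon L$. Including the extra walk by $x$, a block started from $m'$ has expected cost at most $5H\epsilon L$.

*Running the plan.* The states at which blocks begin form the Markov chain $s\mapsto svx$, which preserves $m'$. An invariant set of this chain is invariant under $v$ and every $vx_i$, and hence under $N$. The chain is therefore ergodic, and the average cost per block converges almost surely to at most $5H\epsilon L$. Block lengths are bounded and at least $L$, so the limit superior per step is at most $5H\epsilon<\alpha$. ∎

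A good plan may take a long time to show its quality from some states, and earlier attempts may have led the agent toward those states. The last lemma controls this danger.

Put $\zeta=2^{-D-1}$. A *patch* with center $y\in N$ and integer scale $\kappa\ge0$ is the set $yN(2^\kappa)$. Given a measurable $Y\subseteq S$ and a state $s$, call the patch *bad* if more than a fraction $\zeta/2$ of its elements $h$ have $sh\in Y$. Let $\kappa_k(s)$ be the largest scale of a bad patch centered in $N(2^{k+2})$, or 0 if there is none.

**Lemma 7** *Let $m'$ be $N$-invariant and ergodic, and suppose $m'(Y)<\zeta a_1/(2a_29^D)$. Then, for $m'$-almost every $s$, every $\kappa_k(s)$ is finite and*
$$\sum_k\zeta^{\,k-\kappa_k(s)}<\infty .$$

**Proof:** A bad patch of radius $r$ centered in $N(8r)$ forces $Y$ to have density at least $\zeta a_1/(2a_29^D)$ in $N(9r)$. By (G2), for almost every $s$ there is an $r_0$ such that no such patch has $r\ge r_0$. In particular, each $\kappa_k$ is finite.

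Call a bad patch *dominant* if it meets no bad patch of larger scale. Let $W_\kappa$ be the set of states for which $e$ lies in a dominant patch of scale $\kappa$. The sets $W_\kappa$ are disjoint. If $h$ lies in a dominant patch of scale $\kappa$ for $s$, then $sh\in W_\kappa$.

Let $2^k\ge r_0$, and suppose a bad patch of scale $\kappa_k$ is centered in $N(2^{k+2})$. While the current patch is not dominant, pass to a bad patch of larger scale that meets it. Radii at least double, so a patch of radius $r$ in this chain is centered in $N(2^{k+2}+3r)$. The choice of $r_0$ then excludes $r\ge2^k$. The chain ends at a dominant patch inside $N(2^{k+3})$, with scale in $[\kappa_k,k)$.

Thus, for all large $k$,
$$\zeta^{k-\kappa_k}\le\zeta^k+\sum_{\kappa<k}\zeta^{k-\kappa}\,\frac{|\{h\in N(2^{k+3}):sh\in W_\kappa\}|}{|N(2^\kappa)|}.$$
By invariance of $m'$, the right side has mean at most
$$\zeta^k+\frac{8^Da_2}{a_1}\sum_{\kappa<k}2^{\kappa-k}m'(W_\kappa).$$
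These bounds are summable over $k$, because $\sum_\kappa m'(W_\kappa)\le1$. ∎

## 7. Average Loss of APS

We can now prove the main result. Every level has a good plan, and repeated relocation makes it very unlikely that all attempts with that plan are abandoned. The learner therefore eventually stays above any fixed level. Attempts at high levels cost little whether or not they succeed.

**Proposition 2** *In every stationary world over a geometry of polynomial growth, the average loss of APS tends to zero almost surely.*

**Proof:** Take $N$ from the true geometry. By ergodic decomposition, it suffices to treat $s_1\sim m'$ with $m'$ invariant and ergodic under $N$.

*Accuracy of the scores.* Call epoch $k$ *calm* if both of the following hold:

- audits take at most $T_k^{7/8}$ steps in total;
- over any $n$ consecutive plan steps of the epoch, the amount added to scores differs from the total gap by at most $\eta_kn+T_k^{7/8}/2$.

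Audits take at most $T_k^{3/4}$ steps in expectation, so the first condition fails with probability at most $T_k^{-1/8}$.

For the second, imagine that an audit interrupted by the end of the epoch is completed. Each score increment has conditional mean within $\eta_k$ of the gap, and conditional variance at most $H^2T_k^{1/2}$. By the martingale maximal inequality, some centered partial sum exceeds $T_k^{7/8}/4$ in absolute value with probability at most $16H^2T_k^{-1/4}$. Both probabilities are summable in $k$, so almost surely all large epochs are calm.

*The level stays high.* Fix $j\ge1$ and put $\alpha=2^{-j-1}$. Let candidate $i$ consist of the true geometry and the plan given by Lemma 6 for $c=\Delta$. When that plan runs forever from almost any state,
$$Z=\sup_n\sum_{t\le n}(\Delta_t-\alpha)$$
is almost surely finite. Choose $z$ so large that $Y=\{s:\Pr_s(Z>z)>\zeta/2\}$ satisfies the hypothesis of Lemma 7.

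Say that an attempt *derails* if, for some $n$, its first $n$ plan steps have total gap greater than $\alpha n+z$. For large $k$ we have $\eta_k\le\alpha$ and $z\le T_k^{7/8}/2$. Since $2^\kappa\ge T_k^{7/8}$, an attempt $(j,i,\kappa)$ in a calm epoch is then abandoned only if it derails.

Condition on $s_1$ and on the history before such an attempt, and suppose $\kappa>\kappa_k(s_1)$. The current position $w$ has $[w]\in N(2^{k+2})$, so the relocation patch is not bad. The state to which the agent relocates is in $Y$ with probability at most $\zeta/2$. Audits restore the state, so they do not change the law of the plan's steps. The attempt therefore derails with conditional probability at most $\zeta$.

Given $s_1$, the probability that every attempt $(j,i,\cdot)$ of epoch $k$ begins and derails is thus at most
$$\zeta^{\,k-i-j-\max\{\kappa_k(s_1),\lceil7k/8\rceil\}}.$$
By Lemma 7, this is summable in $k$. Almost surely, then, every large epoch ends during an attempt of level at least $j$.

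*The cost of an epoch.* Consider such an epoch that is also calm. It has at most $k^3$ attempts, and their values of $2^\kappa$ sum to at most
$$\sum_{j'\ge j}\sum_{i'\ge1}2^{k-i'-j'+1}=4\cdot2^{-j}T_k.$$
Relocation takes at most $4\cdot2^{-j}T_k+k^4$ steps, and audits take $o(T_k)$ steps. Each of these steps has gap at most $H$.

A score overshoots its threshold by at most $HT_k^{1/2}$. So the scores sum to at most $5\cdot2^{-j}T_k+o(T_k)$. Because the epoch is calm, the same bound holds for the total gap of its plan steps.

The epoch's total gap is therefore at most $(5+4H)2^{-j}T_k+o(T_k)$. As $j$ was arbitrary, it is $o(T_k)$ almost surely. Summing over epochs gives $\sum_{t\le T}\Delta_t=o(T)$, and Lemma 1 completes the proof. ∎

Average loss is measured from the states that the learner visits. The same method also handles a benchmark that the learner cannot affect. For an initial distribution $\nu$, let
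$$\rho^*(\nu)=\limsup_n\ \sup_\pi\ \frac1nE^\pi_\nu\sum_{t\le n}r_t .$$

**Proposition 3** *For each $\epsilon>0$ there is a learner such that, in every stationary world over a geometry of polynomial growth,*
$$E\Big[\liminf_T\frac1T\sum_{t\le T}r_t\Big]\ge\rho^*(m)-\epsilon .$$

**Proof:** Fix a large integer $J$ and modify APS as follows. Omit audits, and replace the levels by targets $\rho=1,1-1/J,\dots,0$, in that order. Start the scales for candidate $i$ at $k-i-J$. Abandon an attempt when its reward over $n$ plan steps falls below $\rho n-2^\kappa$.

Fix an $N$-ergodic component $m'$. We may assume $\rho^*(m')>0$. Let $\rho$ be the largest target strictly below $\rho^*(m')$. The cost $\rho^*(m')-E[r\mid s,a]$ is avoidable from $m'$. By Lemma 6 and the martingale strong law, some plan has $Z=\sup_n\sum_{t\le n}(\rho-r_t)<\infty$ almost surely.

With this $Z$, the second part of the preceding proof shows that every large epoch ends at a target of at least $\rho$. The values of $2^\kappa$ in an epoch sum to at most $2(J+1)2^{-J}T_k$. This amount is lost once to relocation and once to the abandonment thresholds. So the first $n$ steps of a large epoch earn at least
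$$\rho n-4(J+1)2^{-J}T_k-o(T_k).$$

Summing over epochs, the limit inferior of the average reward is almost surely at least $\rho^*(m')-1/J-8(J+1)2^{-J}$. By the reverse Fatou lemma, the mean of $\rho^*(m')$ over components is at least $\rho^*(m)$. ∎

## 8. Worlds of Exponential Growth

When balls grow quickly, a region can be rare, easy to reach and slow to leave, all at once. We use such regions to build a slope that optimal behavior climbs forever. The construction needs an integer $K\ge1$ with
$$\sum_k\frac{|B(2^k)|}{|B(K2^k)|}<\infty.\tag{2}$$
Every geometry of exponential growth satisfies (2). Indeed, $\lambda^r\le|B(r)|\le|F|^r$, so any $K$ with $\lambda^K\ge2|F|$ will do.

**Lemma 8** *Suppose (2) holds, and put $\delta=1/(16K)$. There are a measure-preserving action of $G$ and a measurable $\phi:S\to\mathbb R$ such that, outside an invariant null set,*
$$|\phi(sf)-\phi(s)|\le1\ \text{ for all }f\in F,\qquad\max_{f\in F}\phi(sf)\ge\phi(s)+\delta .$$

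**Proof:** For each $k\ge2$, independently, let $U_k\subseteq G$ be a random maximal set with pairwise distances greater than $2K2^k$, whose law is invariant under left translation. To obtain it, give the elements independent uniform priorities. Include an element when no included element within distance $2K2^k$ has higher priority. This recursion terminates almost surely, because the expected number of increasing chains of length $n$ from a given element is at most $|B(2K2^k)|^n/n!$.

The ball $B(K2^k)$ contains at most one point of $U_k$. Hence $\Pr(e\in U_k)\le1/|B(K2^k)|$.

By maximality, each $u\in U_k$ is within distance $4K2^k$ of $U_{k+1}$. Join $u$ to $U_{k+1}$ by the lexicographically first word of exactly $4K2^k$ moves, allowing null moves. At step $i\ge0$ of this path, place a *marker* of height $2^{k-2}+\delta i$. The last marker has height $2^{k-1}$, which is where the next path begins. So every marker has a successor at distance at most 1 that is higher by $\delta$.

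Define
$$\phi(g)=\sup_{\text{markers}}\big(\text{height of the marker}-\text{its distance from }g\big).$$
We claim that this supremum is almost surely finite and attained.

On each path from $U_k$, select every $2^{k-2}$th marker, making $16K+1$ in all. If any marker of such a path is within $\frac34 2^k$ of $e$, then a selected marker lies in $B(2^k)$. By translation invariance, the expected number of selected markers at any given element is $(16K+1)\Pr(e\in U_k)$. The event in question therefore has probability at most
$$(16K+1)\,|B(2^k)|/|B(K2^k)|.$$
By (2), it occurs for only finitely many $k$. For all other $k$, the paths from $U_k$ contribute at most $-2^{k-2}$ to the supremum. For each fixed $k$, their markers are locally finite and have bounded height. This proves the claim at $e$, and by invariance at every $g$.

The function $\phi$ changes by at most 1 per move. If a maximizing marker for $g$ lies elsewhere, a step toward it raises $\phi$ by 1. If it lies at $g$, a step to its successor raises $\phi$ by at least $\delta$.

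Finally, let the state be $s=(U_k)_k$, with $sg=(g^{-1}U_k)_k$, and let $\phi(s)$ be the value at $e$. ∎

**Proposition 4** *Let $G$ satisfy (2), as it does if it has exponential growth. For every learner there is a stationary world over $G$ in which reward 1 is attainable at every step, but almost surely*
$$\limsup_T\frac1T\sum_{t\le T}r_t\le1-\frac1{64K}\qquad\text{and}\qquad\liminf_Tl_T\ge\frac H{64K}.$$
*Only the rewards of this world depend on the learner.*

**Proof:** Form a guessing world from Lemma 8. Its direction is the first move that raises $\phi$ by at least $\delta$, and its cells are the level sets of $\lfloor\phi\rfloor$. Suppose that $u$ of the first $T$ steps do not advance. Then
$$\phi(s_{T+1})-\phi(s_1)\ge\delta(T-u)-u.$$

The interval between these two values is covered by the intervals that the individual steps traverse. All advances from cell $n$ stay within $[n,n+2]$, and every other step traverses length at most 1. Hence
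$$\phi(s_{T+1})-\phi(s_1)\le2n_T+u.$$

Together these inequalities give $n_T\ge(\delta T-3u)/2$. By Lemma 2, for almost every choice of the bits, the number of unpaid steps is almost surely at least
$$u+n_T/2-o(T)\ge\delta T/4-o(T).$$
This is the first claim, and Lemma 1 gives the second. ∎

Finitely generated solvable groups and linear groups have either polynomial or exponential growth (Milnor, 1968; Wolf, 1968; Tits, 1972). Propositions 2 and 4 therefore give an exact criterion for these classes.

**Corollary 1** *Let $G$ be solvable or linear. Some learner is consistent in every stationary world over $G$ if and only if $G$ has polynomial growth.*

## 9. Conclusion

For an agent that can walk and observe its moves, stationarity is enough to learn optimal behavior on a grid of any dimension, and in every other geometry of polynomial growth. It is not enough on a regular branching tree, or in any other geometry of exponential growth. The positive result depends on the choice of metric, since sample complexity is already infinite in the plane.

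The classification falls short of all groups. The terms of (2) are bounded below under polynomial growth. For $K\ge2$ they tend to zero in every other group (Breuillard et al., 2012). We leave open any groups of intermediate growth in which they tend to zero too slowly to be summable. It also remains to find an efficient learner, and to determine how far exact walking can be weakened.
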